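\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\Split}{\mathit{Split}}
\begin{document}

\begin{frontmatter}
\title{The Optimal Exponent for the Size of BDDs Representing a Shifted Addition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Ordered Binary Decision Diagrams (BDDs) handle integer addition in linear space, but they grow rapidly when one operand is shifted by a variable amount. Kleinekath\"ofer, Mahzoon and Drechsler stated a lower bound of $2^{n/4}$ for bit $n-1$ of the $n$-bit shifted addition $A+(B\gg D)$. We prove lower and upper bounds with matching exponents. If $D$ has more than $\log_2 n$ and at most $n$ bits, the minimum size is $2^{\kappa n+O(\sqrt{n\log n})}$, where $\kappa$ is the value of an explicit variational problem and $0.2189<\kappa\le 0.2375$. The size is thus exponential, but the bound $2^{n/4}$ is false for all large $n$. Nondeterministic and parity ordered BDDs have the same exponent. Bounded-error randomized ordered BDDs and structured DNNF also need exponential size. For floating point addition with $n$ fraction bits and at least $n+1$ exponent values, we prove the larger BDD lower bound $2^{0.2928n-1}$.
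\end{abstract}
\end{frontmatter}

\section{Introduction}

Whether an arithmetic circuit can be verified with BDDs depends on the size of the diagrams under the best variable ordering. Integer addition has linear size~\cite{Bry86}. For the middle bit of multiplication, Bryant~\cite{Bry91} obtained an exponential lower bound from fooling sets, and Woelfel~\cite{Woe} raised its exponent. For a restricted multiplication, Qin~\cite{Qin} recently expressed the size, up to polynomial factors, by a combinatorial exponent between $n/8$ and $n/2$.

Floating point adders shift one significand before adding, and their BDD-based verification relies on case splitting~\cite{CB,KMD23}. To explain this, Kleinekath\"ofer, Mahzoon and Drechsler~\cite{KMD} studied the shifted addition $A+(B\gg D)$. Their main result~\cite[Lemma~2]{KMD} asserts that bit $n-1$ has a fooling set of size $2^{n/4}$ for every balanced partition. They give no upper bound and suggest improving the lower bound.

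In this paper we identify the best possible exponent. We define a constant $\kappa$ and show that every ordering needs $2^{\kappa(n-1)}$ nodes, while some ordering needs only $2^{\kappa n+O(\sqrt{n\log n})}$. We do not obtain a closed form for $\kappa$, but we prove
\[
0.2189<\frac{4\sqrt2-5}{3}\le\kappa\le\frac{19}{80}=0.2375 .
\]
Hence the constant $1/4$ cannot be raised. It is already too large, because one counting step in~\cite{KMD} fails. The conclusion that the size is exponential is correct, and we extend it to several stronger types of diagrams. We also show that the exponent does exceed $1/4$ for floating point addition with a sufficient exponent range, where either operand may be shifted.

The use of split pairs to build fooling sets comes from~\cite{Bry91,KMD}, and the matching count of subfunctions is similar to that in~\cite{Qin}. Our variational problem is a relative of Erd\H{o}s' minimum overlap problem~\cite{Mos,Whi}. For that problem, the passage between sets and densities is due to Swinnerton-Dyer, see~\cite{Hau}.

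\section{Preliminaries}

\subsection{Shifted Addition}

Let $n\ge3$, $A=\sum_{i=0}^{n-1}a_i2^i$ and $B=\sum_{i=0}^{n-1}b_i2^i$. The shift $D$ is an $m$-bit number, where $\log_2n<m\le n$. We write $f_n=sAdd^n_{n-1}$ for the bit of weight $2^{n-1}$ in
\[
sAdd=A+(B\gg D)=A+\lfloor B/2^D\rfloor .
\]
For a partition $(L,R)$ of the variables and an integer $p$, let
\[
\Split_p=\{i \mid 0\le i<n,\ 0\le i+p<n,\ \text{exactly one of $a_i,b_{i+p}$ is in $L$}\}.
\]
A \emph{cut} of a variable ordering is a partition in which $L$ is a prefix.

\begin{definition}
For an ordering $\pi$ of the $2n$ operand variables, $s(\pi)$ is the maximum of $|\Split_p|$ over all cuts of $\pi$ and all $0\le p<n$. We put $s(n)=\min_\pi s(\pi)$.
\end{definition}

\subsection{Binary Decision Diagrams}

All BDDs in this paper are ordered, and size means the number of nodes. In a reduced BDD, the number of nodes testing a variable is at most the number of subfunctions obtained by fixing all earlier variables.

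In a \emph{nondeterministic} or \emph{parity} BDD, a node may have any number of outgoing $0$-edges and $1$-edges. An input is accepted if the number of paths from the source to the $1$-sink that are consistent with it is positive or odd, respectively. A \emph{randomized} BDD is a BDD with additional coin-tossing nodes. It has error $\varepsilon$ if it is correct on each input with probability at least $1-\varepsilon$. See~\cite{Weg} for these models. The binary entropy function is denoted by $H$.

\subsection{Fooling sets}

A \emph{fooling set} for $f$ and $(L,R)$ is a set of assignments $(l,r)$ on which $f$ has a common value, such that for any two members $(l,r)\ne(l',r')$ at least one of $(l,r')$ and $(l',r)$ gives the other value. The left parts of its members induce distinct subfunctions.

Our fooling sets come from the carry of two $k$-bit numbers: $C_k(X,Y)=1$ if and only if $X+Y\ge2^k$. We say that $f$ \emph{contains} $g(X,Y)$ at $(L,R)$ if fixing variables turns $f$ into $g$, with the bits of $X$ in $L$ and those of $Y$ in $R$. The next lemma collects standard arguments about comparison~\cite{MNSW,Weg}.

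\begin{lemma}\label{lem:carry}
Suppose that $f$ contains $\lnot C_k$ at a cut of an ordering. Under this ordering, deterministic, nondeterministic and parity BDDs for $f$ have size at least $2^k$. Randomized BDDs with error $\varepsilon<1/2$ have size at least $2^{(1-H(\varepsilon))k}$.
\end{lemma}

\begin{proof}
Divide each path at its first node $v$ that is a sink or tests a variable of $R$. The number of accepting paths then has the form $\sum_v P_v(X)Q_v(Y)$ with nonnegative integers $P_v(X)$ and $Q_v(Y)$. After its columns are reversed, the matrix of $\lnot C_k$ is triangular with ones on the diagonal. Its diagonal is a fooling set, so the $2^k$ diagonal entries need distinct nodes $v$ in the deterministic and nondeterministic cases. Its rank over $GF(2)$ is $2^k$, which settles the parity case.

In the randomized case, let $X$ be uniform and let $V$ be the dividing node. Given the bits of $X$ above position $i$, let $Y$ be their complement above $i$, one at $i$, and zero below $i$. Then $C_k(X,Y)=X_i$. Continuing the computation from $V$ therefore predicts $X_i$ with error at most $\varepsilon$. By Fano's inequality and the chain rule, the mutual information of $X$ and $V$ is at least $k(1-H(\varepsilon))$. It is also at most the binary logarithm of the size.
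\end{proof}

\section{Complexity of the Shifted Addition}

Our argument differs from that of~\cite{KMD} in two respects.
\begin{itemize}
\item Choice of the cut: the exponent is defined through all cuts of an ordering. For the numerical lower bound, we balance the lower half of $A$ together with the upper half of $B$.
\item Counting of pairs: a right shift aligns $a_i$ with $b_j$ only if $j\ge i$. The proof in~\cite{KMD} assumes that at least half of the separated pairs have this property. We replace this assumption, which can fail, by an integral inequality.
\end{itemize}

\begin{example}
Let $3\mid n$, and let $L$ contain the lowest $n/3$ bits of $A$ and the lowest $2n/3$ bits of $B$. This balanced partition separates $5n^2/9$ pairs $(a_i,b_j)$. Only $n^2/9+n^2/18+O(n)=n^2/6+O(n)$ of them have $j\ge i$.
\end{example}

To define the exponent, we scale the bit positions to $[0,1]$. The value $-1$ stands for unread variables, $+1$ for read variables, and intermediate values for mixtures.

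\begin{definition}
For Borel functions $\alpha,\beta:[0,1]\to[-1,1]$ and $0\le d\le1$, let
\[
S_{\alpha,\beta}(d)=\frac12\int_0^{1-d}\bigl(1-\alpha(x)\beta(x+d)\bigr)\,dx .
\]
A \emph{schedule} is a family $(\alpha_t,\beta_t)_{0\le t\le1}$ of such pairs in which, for every $x$, both $\alpha_t(x)$ and $\beta_t(x)$ are continuous and nondecreasing in $t$, start at $-1$ and end at $1$. Its \emph{cost} is $\sup_{t,d}S_{\alpha_t,\beta_t}(d)$. The constant $\kappa$ is the infimum of the costs of all schedules.
\end{definition}

Two properties will be used repeatedly.
\begin{itemize}
\item[(P1)] $S_{\alpha,\beta}(d)$ is affine in $\alpha$ for fixed $\beta$, and affine in $\beta$ for fixed $\alpha$.
\item[(P2)] If $\alpha$ and $\beta$ are constant on each interval $I_i=[i/N,(i+1)/N)$, then $S_{\alpha,\beta}$ is affine in $d$ between consecutive multiples of $1/N$. Indeed, this holds for the length of every set $I_i\cap(I_j-d)$.
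\end{itemize}

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $\log_2n<m\le n$.
\begin{enumerate}
\item[(a)] Under every ordering, deterministic, nondeterministic and parity BDDs for $f_n$ or $\lnot f_n$ have size at least $2^{\kappa(n-1)}$. Randomized BDDs with error $\varepsilon<1/2$ have size at least $2^{(1-H(\varepsilon))\kappa(n-1)}$.
\item[(b)] Under some ordering, the deterministic BDDs of all output bits of $sAdd$ have total size at most $2^{\kappa n+O(\sqrt{n\log n})}$.
\item[(c)] $(4\sqrt2-5)/3\le\kappa\le19/80$.
\end{enumerate}
\end{theorem}

We first relate the size to $s(n)$, then relate $s(n)$ to $\kappa$, and finally bound $\kappa$.

\subsection{From diagrams to split pairs}

\begin{lemma}\label{lem:restrict}
Let $(L,R)$ be any partition, $1\le p<n$ and $k=|\Split_p|$. Then $f_n$ and $\lnot f_n$ both contain $\lnot C_k$ at $(L,R)$. Every ordering has a cut and such a $p$ with $k\ge s(n-1)$.
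\end{lemma}

\begin{proof}
We fix the inputs essentially as in~\cite{KMD}. Set $D=p$ and $b_j=0$ for $j<p$. Set $(a_i,b_{i+p})=(1,0)$ for $i<n-p$ with $i\notin\Split_p$, and set $a_i=1$ for $n-p\le i\le n-2$. Every position below $n-1$ that is not split now propagates a carry.

Let $X$ consist of the $L$-variables of the split positions, in order of significance, and let $Y$ consist of their partners. Then $f_n=a_{n-1}\oplus C_k(X,Y)$. Fixing $a_{n-1}$ gives the first claim. For the second, apply the definition of $s(n-1)$ to the ordering induced on the words $a_0,\dots,a_{n-2}$ and $b_1,\dots,b_{n-1}$.
\end{proof}

\begin{lemma}\label{lem:build}
Under some ordering, the BDDs of all output bits have total size $O(n^42^{s(n)})$.
\end{lemma}

\begin{proof}
Read $D$ first, and then the operands in an order attaining $s(n)$. Fix an output bit $j$. While $D$ is read, only the value of its known bits, capped at $n$, matters. These levels have at most $n+1$ subfunctions each.

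Consider a later cut and put $p=\min(D,n)$. Position $i$ holds $a_i$ and, if $i+p<n$, also $b_{i+p}$. Call it \emph{closed} if all its variables are in $L$. The carry into position $j$ is decided by the highest position below $j$ whose digit sum is not $1$, and it is zero if there is none. So the subfunction is determined by:
\begin{enumerate}
\item the value of $p$ and the $L$-bit of each split position;
\item the parity of the digit sum at position $j$, if that position is closed;
\item the highest closed position below $j$ with digit sum $0$ or $2$, if there is one, and this sum.
\end{enumerate}
This leaves $O(n^22^{s(n)})$ possibilities. There are at most $3n$ levels and $n+1$ output bits.
\end{proof}

\subsection{From split pairs to schedules}

\begin{lemma}\label{lem:limit}
For all $n\ge2$,
\[
\kappa n\le s(n)\le\kappa(\sqrt n+2)^2+4\sqrt{n\ln n}+1 .
\]
\end{lemma}

\begin{proof}
Encode a cut by step functions: on $[i/n,(i+1)/n)$, let $\alpha=1$ if $a_i\in L$ and $\alpha=-1$ otherwise, and define $\beta$ from $b_i$ in the same way. The point $1$ is added to the last interval. Then $S_{\alpha,\beta}(p/n)=|\Split_p|/n$. Interpolating linearly between consecutive cuts of $\pi$ gives a schedule. Each step changes only one of the two functions, so the cost is $s(\pi)/n$ by (P1) and (P2). This proves the first inequality.

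Conversely, take a schedule of cost $c$. Put $h=\sqrt n$ and $\ell=n+2h$. Choose $U_i,V_j$ independently and uniformly from $[0,h]$, and let
\[
\xi_i=\frac{i+U_i}{\ell},\qquad \eta_j=\frac{j+h+V_j}{\ell}\qquad(0\le i,j<n).
\]
These points lie in $[0,1]$. Given the points, assign independent random times to $a_i$ and $b_j$, with distribution functions $t\mapsto(1+\alpha_t(\xi_i))/2$ and $t\mapsto(1+\beta_t(\eta_j))/2$. The $2n$ times are also unconditionally independent, and their distributions are continuous. Order the variables by time, and let $L_t$ contain those with time at most $t$.

Fix $t$ and $p\ge0$. Let $\chi(x,y)=(1-\alpha_t(x)\beta_t(y))/2\ge0$ on $[0,1]^2$ and $\chi=0$ elsewhere. Position $i<n-p$ is split by $L_t$ with probability $\mathbb E\,\chi(\xi_i,\eta_{i+p})$. Substitute $z=i+U_i$ and $\delta=h+V_{i+p}-U_i\in[0,2h]$. For fixed $\delta$, the variable $U_i$ ranges over an interval $J_\delta$ of length $h-|\delta-h|$ that does not depend on $i$. Each $z$ lies in at most $|J_\delta|+1$ of the intervals $i+J_\delta$. Hence
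\[
\mathbb E|\Split_p|\le\frac1{h^2}\int_0^{2h}(|J_\delta|+1)\int_{\mathbb R}\chi\Bigl(\frac z\ell,\frac{z+p+\delta}{\ell}\Bigr)dz\,d\delta
\le\frac{h^2+2h}{h^2}\,c\ell=c(\sqrt n+2)^2 .
\]

Choose $0=t_0<\dots<t_{2n}=1$ with $\mathbb E|L_{t_k}|=k$. Consider the numbers $|\Split_p|$ for $0\le p<n$ at these times, and the numbers $|L_{t_{k+1}}\setminus L_{t_k}|$. Each is a sum of at most $2n$ independent indicators. By Hoeffding's inequality~\cite{Hoe}, such a sum exceeds its mean by $\Delta=2\sqrt{n\ln n}$ with probability at most $e^{-\Delta^2/n}=n^{-4}$. There are $2n^2+3n<n^4$ sums, so for some outcome with distinct times none does.

Every cut of the resulting ordering arises from some $L_{t_k}$ by adding at most $1+\Delta$ variables. Each added variable changes $|\Split_p|$ by at most one. Thus $s(n)\le c(\sqrt n+2)^2+2\Delta+1$. Now let $c$ tend to $\kappa$.
\end{proof}

In particular, $\kappa=\lim s(n)/n$. Since the error is explicit, $\kappa$ can in principle be computed to any accuracy.

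\subsection{Lower bound on the exponent}

We write $z_+=\max(z,0)$.

\begin{lemma}\label{lem:lower}
$\kappa\ge c_0:=(4\sqrt2-5)/3=0.21895\ldots$
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:limit}, it suffices to prove $s(\pi)\ge c_0n$ for all even $n$ and all $\pi$. Suppose this fails, and choose $c$ with $\max(0.218,s(\pi)/n)\le c<c_0$.

Take a cut at which exactly half of the variables $a_0,\dots,a_{n/2-1},b_{n/2},\dots,b_{n-1}$ are in $L$. Let $\alpha,\beta$ be its $\pm1$-valued step functions. By (P2),
\[
S(d):=S_{\alpha,\beta}(d)=\frac12\int_0^{1-d}|\alpha(x)-\beta(x+d)|\,dx\le\min(c,1-d).
\]
Integrating over $d$ gives
\begin{equation}\label{eq:Ilow}
I:=\iint_{0\le x\le y\le1}\alpha(x)\beta(y)\,dx\,dy=\frac12-2\int_0^1S\ \ge\ \frac12-2c+c^2 .
\end{equation}
We derive a contradictory upper bound on $I$. From now on, integrals without limits are over $[0,1/2]$.

\emph{Step 1: partial sums.}
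Put $\bar\alpha(x)=\alpha(1-x)$, $\bar\beta(x)=\beta(1-x)$, $F(x)=\int_0^x\alpha$ and $G(x)=\int_0^x\bar\beta$. By the choice of the cut, $M:=F(1/2)=-G(1/2)$. Negating both $\alpha$ and $\beta$ changes neither $S$ nor $I$, so we assume $M\ge0$. For $0\le x\le1/2$ we have
\begin{align}
|F(x)-G(x)|&\le2S(1-x)\le2c,\label{eq:diff}\\
|F(x)+G(x)|&\le\tfrac12\int|\alpha+\bar\beta|=\tfrac12\int\bigl(2-|\alpha-\bar\beta|\bigr)\le\tfrac12-M,\label{eq:sum}\\
|F(x)|,\ |G(x)|&\le\theta(x):=\min\bigl(x,\tfrac12+M-x\bigr).\label{eq:tent}
\end{align}
Here \eqref{eq:diff} uses $G(x)=\int_0^x\beta(y+1-x)\,dy$, and it implies $M\le c$. Inequality \eqref{eq:sum} uses that $F+G$ vanishes at $0$ and $1/2$. Inequality \eqref{eq:tent} uses that $F$ and $G$ have slopes $\pm1$.

The function $\theta$ rises from $0$ to $K=1/4+M/2$ and then falls to $M$. So every continuous $\varphi$ satisfies
\begin{equation}\label{eq:subst}
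\int\varphi(\theta(x))\,dx=2\int_0^K\varphi-\int_0^M\varphi .
\end{equation}

\emph{Step 2: the shift zero.}
Divide the triangle in \eqref{eq:Ilow} into the part with $y\le1/2$, the part with $x\ge1/2$, and the remaining square. Since $\int F\alpha=\int G\bar\beta=M^2/2$, we get
\[
I=\int F\beta+\int G\bar\alpha-M^2=\int F(\beta-\alpha)+\int G(\bar\alpha-\bar\beta).
\]
Moreover, $\int|\beta-\alpha|+\int|\bar\alpha-\bar\beta|=2S(0)\le2c$.

Let $\lambda=(7c+1)/16$, so that $0.15<\lambda<0.16$. Distinguishing $\beta=\alpha$ from $\beta=-\alpha$, and then using $F'=\alpha$, we have almost everywhere
\begin{align*}
F(\beta-\alpha)&\le\lambda|\beta-\alpha|+2(-\alpha F-\lambda)_+\\
&=\lambda|\beta-\alpha|+(|F|-\lambda)_+-\frac12\frac{d}{dx}(|F|-\lambda)_+^2 .
\end{align*}
The same holds with $G,\bar\beta,\bar\alpha$ in place of $F,\alpha,\beta$. With $W=(|F|-\lambda)_++(|G|-\lambda)_+$, integration yields
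\begin{equation}\label{eq:Iup}
I\le2\lambda c+\int W-(M-\lambda)_+^2 .
\end{equation}

\emph{Step 3: the case $M<1/2-2c$.}
Here $K<1/2-c\le0.282$. By \eqref{eq:tent}, $W\le2(\theta-\lambda)_+$. From \eqref{eq:subst} and \eqref{eq:Iup},
\[
I\le2\lambda c+2(K-\lambda)^2<2\cdot0.16\cdot0.219+2\cdot0.132^2<0.105 .
\]
But \eqref{eq:Ilow} gives $I>0.109$.

\emph{Step 4: the case $M\ge1/2-2c$.}
Now \eqref{eq:diff} and \eqref{eq:sum} give $|F|+|G|\le2c$. Put $\mu=c-\lambda>0$ and
\[
\varphi(y)=(y-\lambda)_++(\mu-|y-c|)_+ .
\]
We claim that $W\le\varphi(\theta)$. If at most one summand of $W$ is positive, this follows from \eqref{eq:tent}. Otherwise,
\[
W\le2\min(\theta,c)-2\lambda=(\theta-\lambda)+(\mu-|\theta-c|)\le\varphi(\theta).
\]
The second summand of $\varphi$ has total integral $\mu^2$, and $\varphi(y)=2(y-\lambda)_+$ for $y\le c$. Since $M\le c$, \eqref{eq:subst} and \eqref{eq:Iup} give
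\[
I\le2\lambda c+2\mu^2+(K-\lambda)^2-2(M-\lambda)_+^2 .
\]
Let $z=(M-\lambda)_+$ and $w=1/4-\lambda/2$. Then $0\le K-\lambda\le w+z/2$, and
\[
(w+z/2)^2-2z^2=\tfrac87w^2-\tfrac74\bigl(z-\tfrac27w\bigr)^2\le\tfrac87w^2 .
\]
Inserting the value of $\lambda$, we obtain
\[
I\le2\lambda c+2(c-\lambda)^2+\frac27\Bigl(\frac12-\lambda\Bigr)^2=\frac12-2c+c^2+\frac{9c^2+30c-7}{16}.
\]
The positive root of $9c^2+30c-7$ is $c_0$. So the last fraction is negative, contradicting \eqref{eq:Ilow}.
\end{proof}

\subsection{Upper bound on the exponent}

\begin{lemma}\label{lem:upper}
$\kappa\le19/80$.
\end{lemma}

\begin{proof}
Let $\alpha(x)$ take the values $u=(u_0,\dots,u_7)$ on the eighths of $[0,1]$, and let $\beta(1-x)$ take the values $v=(v_0,\dots,v_7)$. Thus $u$ describes $A$ from its least significant end, and $v$ describes $B$ from its most significant end. For $1\le k\le8$,
\[
S_{\alpha,\beta}\Bigl(1-\frac k8\Bigr)=\frac{19}{80}-\frac{e_k}{16},\qquad\text{where } e_k=3.8-k+\sum_{i+j=k-1}u_iv_j .
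\]
By (P2), it suffices to move $(u,v)$ monotonically from all $-1$ to all $+1$ while keeping every $e_k\ge0$. We always have $e_1\ge1.8$.

\begin{table}[ht]
\centering\small
\caption{A schedule of cost $19/80$. A vector that is not listed keeps its previous value. All numbers are exact.}\label{tab}
\begin{tabular}{|r|l|ccccccc|}
\hline
State & New vector & $e_2$&$e_3$&$e_4$&$e_5$&$e_6$&$e_7$&$e_8$\\
\hline
0&$u=v=(-1,\dots,-1)$&3.8&3.8&3.8&3.8&3.8&3.8&3.8\\
1&$u=(1,.8,-1,-1,-1,-1,-1,-1)$&0&0&0&0&0&0&0\\
2&$v=(-1,-.8,-.1,-.8,.2,0,1,1)$&.2&1.06&.72&.26&.66&.3&.1\\
3&$u=(1,1,-.2,-1,-1,-1,-1,-1)$&0&.1&.06&.02&.06&.46&.3\\
4&$v=(-1,-.8,0,-.8,.2,1,1,1)$&0&.2&.16&0&.96&1.36&0\\
5&$u=(1,1,0,-1,-1,-.8,-1,-1)$&0&0&0&0&.6&1.24&.2\\
6&$u=(1,1,1,-.4,-1,-.3,-1,-1)$ and&&&&&&&\\
 &$v=(-1,-.8,1,-.4,1,1,1,1)$&0&0&0&1.72&.1&.2&.3\\
7&$v=(-1,-.8,1,-.1,1,1,1,1)$&0&0&.3&2.02&.4&.08&0\\
8&$u=(1,1,1,-.1,-.5,0,-1,-1)$&0&0&0&1.28&0&.31&.55\\
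9&$v=(-1,-.8,1,1,1,1,1,1)$&0&0&1.1&2.38&1.1&.2&0\\
10&$u=(1,\dots,1)$&0&0&0&0&0&0&0\\
11&$v=(1,\dots,1)$&3.8&3.8&3.8&3.8&3.8&3.8&3.8\\
\hline
\end{tabular}
\end{table}

Interpolate linearly between the consecutive states of Table~\ref{tab}. No coordinate decreases, and all listed $e_k$ are nonnegative. Every step except $5\to6$ changes only one vector, so (P1) keeps $e_k\ge0$ along it. On the remaining step, with $0\le\tau\le1$,
\begin{align*}
u&=(1,\ 1,\ \tau,\ -1+0.6\tau,\ -1,\ -0.8+0.5\tau,\ -1,\ -1),\\
v&=(-1,\ -0.8,\ \tau,\ -0.8+0.4\tau,\ 0.2+0.8\tau,\ 1,\ 1,\ 1).
\end{align*}
This gives $e_2=e_3=e_4=0$, $e_5=0.72\tau+\tau^2\ge0$, and
\[
e_6=0.6-1.5\tau+\tau^2,\qquad e_7=1.24-2.08\tau+1.04\tau^2,\qquad e_8=0.2-0.88\tau+0.98\tau^2 .
\]
These three quadratics have discriminants $-0.15$, $-0.832$ and $-0.0096$, so they are positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
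Part (a) follows from Lemmas~\ref{lem:carry}, \ref{lem:restrict} and~\ref{lem:limit}. Part (b) follows from Lemmas~\ref{lem:build} and~\ref{lem:limit}. Part (c) consists of Lemmas~\ref{lem:lower} and~\ref{lem:upper}.
\end{proof}

At any cut of the ordering in (b), including a balanced one, the left parts of a fooling set lead to distinct nodes. Such a set therefore has at most $2^{0.2375n+o(n)}$ members. This disproves~\cite[Lemma~2]{KMD} for all sufficiently large $n$.

\section{Extensions}

\subsection{Tree-structured diagrams}

Structured DNNF, which includes sentential decision diagrams, replaces the ordering by a \emph{vtree}. This is a rooted binary tree whose leaves are the variables. We use the following known fact~\cite{PD,BCMS}. Let $L$ be the set of variables below any node of the vtree, and let $R$ be the rest. Then the satisfying assignments of a structured DNNF of size $\sigma$ on $N$ variables form a union of at most $\sigma N^{O(1)}$ rectangles with respect to $(L,R)$.

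\begin{theorem}
Every structured DNNF for $f_n$ or $\lnot f_n$ has size at least $2^{n/9-O(\log n)}$.
\end{theorem}

\begin{proof}
Let $r=\lfloor n/2\rfloor$. Mark the lowest $r$ bits of $A$ and the highest $r$ bits of $B$. Descending from the root, always to a child with the most marked leaves, we reach a node whose set $L$ contains a fraction $\rho\in[1/3,2/3]$ of the marked variables.

Let $x$ and $y$ be the corresponding fractions within $A$ and $B$, so that $x+y=2\rho$. The number of separated marked pairs $(a_i,b_j)$ is
\[
r^2(x+y-2xy)\ge2\rho(1-\rho)r^2\ge4r^2/9 .
\]
Their differences $j-i$ are positive and take fewer than $2r$ values. So $|\Split_p|\ge2r/9\ge(n-1)/9$ for some $p\ge1$. Lemma~\ref{lem:restrict} gives a fooling set of at least $2^{(n-1)/9}$ satisfying assignments, and no rectangle of the union contains two of them.
\end{proof}

\subsection{Floating point addition}

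In a floating point adder, either operand may be shifted. Pairs with $j<i$ then count as well. We combine this with an averaging argument that Scherk used for the minimum overlap problem, see~\cite{Mos}.

Consider positive normal numbers $2^E(1+A2^{-n})$ and $2^{E'}(1+B2^{-n})$, with exponents stored in biased binary form. The rounding may be any monotone map that fixes representable numbers.

\begin{theorem}
If the format has $n\ge3$ fraction bits and at least $n+1$ consecutive normal exponents, every BDD for the lowest exponent bit of the rounded sum has size at least $2^{(1-1/\sqrt2)n-1}$.
\end{theorem}

\begin{proof}
Take a cut with exactly $n$ of the $2n$ fraction variables in $L$. If $j$ of these belong to $A$, then $\sum_{|p|<n}|\Split_p|=j^2+(n-j)^2\ge n^2/2$. Let $k=\max_{p\ne0}|\Split_p|\le n-1$. Since $|\Split_p|\le n-|p|$,
\[
\frac{n^2}2\le n+2\sum_{i=1}^{n-1}\min(i,k)=n^2-(n-k)(n-k-1).
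\]
Hence $(n-k-1)^2\le n^2/2$, that is, $k\ge(1-1/\sqrt2)n-1$.

After exchanging the operands if necessary, $k$ is attained at some $p>0$. Fix the exponents so that $E-E'=p$ and $E+1$ is in range. Set $b_j=0$ for $j<p$, and set every unsplit pair $(a_i,b_{i+p})$ to $(1,0)$. The leading one of the second operand lands at position $n-p$, so set $a_{n-p}=0$ and $a_i=1$ for $n-p<i<n$. All fixed positions below $n$ now propagate a carry. Define $X$ and $Y$ as in Lemma~\ref{lem:restrict}.

In units of $2^{E-n}$, the exact sum is an integer in $[2^n,3\cdot2^n]$. It is at least $2^{n+1}$ exactly when $C_k(X,Y)=1$. All integers in $[2^n,2^{n+1}]$ are representable in these units, and so is $3\cdot2^n$. The rounded sum therefore has exponent $E+C_k(X,Y)$. Its lowest exponent bit thus contains $C_k$ or $\lnot C_k$ at the cut. Lemma~\ref{lem:carry} applies, after exchanging the sinks if necessary.
\end{proof}

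\section{Conclusion}

The minimum BDD size of the shifted addition is $2^{\kappa n+O(\sqrt{n\log n})}$, and neither nondeterminism nor parity acceptance lowers the exponent. The constant satisfies $0.2189<\kappa\le0.2375$, so it is smaller than the previously stated $1/4$. For floating point addition with a sufficient exponent range, the exponent is at least $1-1/\sqrt2>0.2928$.

The precise value of $\kappa$ remains open. Schedules with more than eight blocks may lower its upper bound, and unequal weights on the shifts in \eqref{eq:Ilow} may raise its lower bound. The optimal exponent for floating point addition is also left open.

\end{document}
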